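# SHARP MOREAU-YOSIDA RATES AND LAVRENTIEV ERROR ESTIMATES FOR STATE-CONSTRAINED BOUNDARY CONTROL OF THE STATIONARY 2D NAVIER-STOKES EQUATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Regularization errors are estimated for Dirichlet boundary control of the stationary Navier-Stokes equations in a smooth plane domain, with an $H^1$ control cost and pointwise state constraints that may be active on the controlled boundary. The viscosity is arbitrary. For $C^{1,1}$ bounds and sufficiently regular data, the power $2/3$ of the $L^2$ norm of the constraint violation is shown to be a locally exact penalty at every local solution that satisfies a linearized Slater condition. If quadratic growth holds as well, there are Moreau-Yosida solutions whose control error is $O(\gamma^{-1/4})$ and whose error in the optimal value is $O(\gamma^{-1/2})$. An example shows that these exponents are optimal in this class of data. Under the same hypotheses, an error estimate is derived for the Lavrentiev regularization with source representation. It gives the order $\varepsilon^{1/3}$ under a source condition and a suitable parameter rule.

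*Key words and phrases.* Dirichlet control, Navier-Stokes equations, state constraints, Moreau-Yosida regularization, Lavrentiev regularization, exact penalty, convergence rates.

## 1. INTRODUCTION

Pointwise bounds on the velocity are a natural way of suppressing backflow in a controlled fluid. Their Lagrange multipliers are in general only measures, so the problem is usually regularized before a Newton method is applied. Common choices are the Moreau-Yosida penalty [15, 4] and the Lavrentiev regularization [20]. For boundary controls, the latter is combined with a source representation of the control [21].

Dirichlet control of the stationary Navier-Stokes equations is studied, for instance, in [12, 16]. De los Reyes and Yousept [5] applied both regularizations to the two-dimensional problem with pointwise state constraints. They proved that a local solution is a strong limit of regularized local solutions if it satisfies a quadratic growth condition and the viscosity is large relative to the optimal velocity [5, Theorems 3.3 and 4.2]. For the Lavrentiev method they also assume a linearized Slater condition and the parameter rule $\beta=\sigma_0\varepsilon^{1+\sigma_1}$, $0\le\sigma_1<1$. These theorems give no rate.

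Rates are known for other elliptic problems; see [13, 14, 17, 18]. The closest to ours are those of Hintermüller, Schiela and Wollner [14] for convex problems. In two dimensions, they interpolate between an $L^1$ bound and a $C^\vartheta$ bound for the constraint violation, $0<\vartheta\le2$. This gives a violation of order $\gamma^{-\vartheta/(\vartheta+2)}$ and a control error of the order of its square root. With $\vartheta=2$ one obtains $\gamma^{-1/4}$, which is relevant for constraints in an interior subdomain, the setting of [19] (see also the overview in [11]). In [5], however, the constraints extend to the controlled boundary. There the natural bound on the states has $\vartheta=1/2$, which leads to $\gamma^{-1/10}$. Even for smoother states, the interpolation inequality cannot use more than $\vartheta=1$ at a boundary maximum, and so it stops at $\gamma^{-1/6}$.

In this article we prove the order $\gamma^{-1/4}$, without logarithmic loss, for constraints up to the boundary. Suppose that the bounds are $C^{1,1}$, the force is in $W^{1,4}$, and the fixed boundary datum is locally $H^2$ on the controlled boundary. Let $(y^*,u^*)$ be a local solution with quadratic growth that satisfies the linearized Slater condition. Our main result, Theorem 3.1, states that all nearby solutions of the state equation, admissible or not, satisfy
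$$J(y^*,u^*)+c\|u-u^*\|_{\mathcal U}^2\le J(y,u)+C\|w(y)\|_{\mathbf L^2(\Omega)}^{2/3},$$
where $w(y)$ is the constraint violation. The error estimates for both regularizations follow from this inequality. No smallness of the Reynolds number, invertibility of the linearized state equation, or structure of the active set is required. We also prove that the exponents $2/3$ and $1/4$ cannot be increased for this class of data.

The rates require more regular data than [5]. Without that extra regularity we still obtain convergence, for every viscosity and every strict local solution. For the Lavrentiev method this holds under the Slater condition whenever $\beta\to0$ and $\varepsilon^2/\beta\to0$.

The proof avoids estimating the violation in the maximum norm, which is the usual norm for exact penalties of state constraints (cf. [6]). It rests instead on a bound for the concentration of the multiplier near the boundary. Since the Stokes system has no comparison principle, we derive this bound by testing with potential flows whose values lie in one quadrant. Several of the tools are classical: second differences as test functions in obstacle problems [8], Kolmogorov's argument for holomorphic functions with positive real part [10, Ch. III], unique continuation [7], and localization to a ball [3, 5]. Improved regularity of multipliers for distributed controls was found in [2].

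The paper is organized as follows. Section 2 fixes the setting. Section 3 contains the exact penalty inequality and the Moreau-Yosida estimates. Section 4 treats the Lavrentiev method, and Section 5 proves the lower bounds.

## 2. PROBLEM STATEMENT

Let $\Omega\subset\mathbb R^2$ be a bounded domain with $C^\infty$ boundary $\Gamma$ and outer normal $n$. Let $\Gamma_1\ne\emptyset$ be an open subset of $\Gamma$ that contains no entire component of $\Gamma$. The space $\mathbf H_0^1(\Gamma_1)$ consists of the fields in $\mathbf H^1(\Gamma)$ that vanish outside $\Gamma_1$. With a prime denoting the arclength derivative, we put
$$(u,k)_{\mathcal U}=\int_\Gamma u'\cdot k',\qquad \mathcal U=\Big\{u\in\mathbf H_0^1(\Gamma_1):\int_\Gamma u\cdot n=0\Big\}.$$
The associated seminorm $\|\cdot\|_{\mathcal U}$ is an equivalent norm on $\mathbf H_0^1(\Gamma_1)$. When these symbols are applied to fields on $\Omega$, they refer to the traces. The $L^2(\Omega)$ norm and inner product carry no index.

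We consider the problem
$$\tag{2.1}\begin{cases}\min J:=\frac12\|y-y_d\|^2+\frac\alpha2\|u\|_{\mathcal U}^2,\quad u\in\mathcal U,\\ \text{subject to}\\ -\nu\Delta y+(y\cdot\nabla)y+\nabla p=f,\quad \operatorname{div}y=0\quad\text{in }\Omega,\\ y=g+u\quad\text{on }\Gamma,\\ a\le y\le b\quad\text{in }\overline\Omega.\end{cases}$$
Here $\alpha,\nu>0$, $y_d,f\in\mathbf L^2(\Omega)$, and $g\in\mathbf H^1(\Gamma)$ with $\int_\Gamma g\cdot n=0$. The bounds $a,b\in\mathbf C(\overline\Omega)$ satisfy $a<b$. Inequalities and positive parts are taken componentwise. The constraint violation is
$$w(y):=(y-b)_+-(a-y)_+.$$

A control may have several states, so we work with triples $z=(y,p,u)$ and directions $\zeta=(\varphi,\pi,k)$. Set
$$Z=\mathbf W^{1,4}(\Omega)\times L^4(\Omega)/\mathbb R\times\mathbf H_0^1(\Gamma_1),\qquad Z_0=\{\zeta\in Z:\varphi|_\Gamma=k\},$$
$$Y=\mathbf W^{-1,4}(\Omega)\times L^4(\Omega),\qquad Y_0=\Big\{(F,G)\in Y:\int_\Omega G=0\Big\},$$
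$$\mathcal S(\varphi,\pi)=(-\nu\Delta\varphi+\nabla\pi,\ \operatorname{div}\varphi),\qquad E(z)=\mathcal S(y,p)+(\operatorname{div}(y\otimes y)-f,\ 0).$$
The derivative $E'(z)$ is always regarded as an operator from $Z_0$ to $Y$. The solution set of the state equation and the admissible set are
$$\mathcal T=\{z\in Z:E(z)=0,\ y|_\Gamma=g+u\},\qquad U_{ad}=\{z\in\mathcal T:w(y)=0\}.$$
Note that $z\in\mathcal T$ implies $u\in\mathcal U$.

We use the embeddings $W^{1,4}(\Omega)\hookrightarrow C^{0,1/2}(\overline\Omega)$ and $H^m(\Gamma)\hookrightarrow W^{m-1/4,4}(\Gamma)$, together with the following facts on the Stokes system [9, Sections IV.4 and IV.6]. The Dirichlet problem is uniquely solvable in $\mathbf W^{1,4}\times L^4/\mathbb R$ for data in $Y\times\mathbf H^1(\Gamma)$ that satisfy the flux compatibility condition. For $(\varphi,\pi)\in\mathbf W^{1,4}\times L^4$ and $m=1,2$,
$$\tag{2.2}\|\varphi\|_{W^{m,4}}+\|\pi\|_{W^{m-1,4}/\mathbb R}\le C\big(\|\mathcal S(\varphi,\pi)\|_{W^{m-2,4}\times W^{m-1,4}}+\|\varphi\|_{H^m(\Gamma)}\big)$$
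whenever the right-hand side is finite.

In the interior, if $\mathcal S(\varphi,\pi)=(F,0)$ with $F\in W^{m,s}_{loc}$, $m\ge0$, $1<s<\infty$, then $\varphi\in W^{m+2,s}_{loc}$. On concentric discs, the corresponding estimates for $s=4$ scale to
$$\tag{2.3}R\|\nabla\varphi\|_{L^\infty(B_{R/2})}+R^{3/2}\|\nabla^2\varphi\|_{L^4(B_{R/2})}\le C\big(R^{3/2}\|F\|_{L^4(B_R)}+\|\varphi\|_{L^\infty(B_R)}\big),$$
$$\tag{2.4}R^2\|\nabla^2\varphi\|_{L^\infty(B_{R/2})}\le C\big(R^{5/2}\|\nabla F\|_{L^4(B_R)}+\|\varphi\|_{L^\infty(B_R)}\big).$$
In (2.4) the mean value of $F$ has been absorbed in the pressure. Since $y\otimes y\in L^4$ for $y\in\mathbf H^1(\Omega)$, the set $\mathcal T$ contains every weak $\mathbf H^1$ solution of the state equation.

Fix $z^*=(y^*,p^*,u^*)\in U_{ad}$. For $0<r\le1$, write $\mathcal T_r=\{z\in\mathcal T:\|z-z^*\|_Z\le r\}$.

**Definition 2.1.** The triple $z^*$ is a *local solution* of (2.1) if it minimizes $J$ on $U_{ad}\cap\mathcal T_r$ for some $r>0$. It is *strict* if it is the only minimizer for some $r>0$. It satisfies *quadratic growth* if, for some $r,\sigma>0$,
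$$\tag{2.5}J(z)\ge J(z^*)+\sigma\|z-z^*\|_Z^2\qquad\forall z\in U_{ad}\cap\mathcal T_r.$$
Local solutions of the regularized problems are defined in the same way.

**Assumption 2.1** (Linearized Slater condition). *There are $\zeta^0=(\varphi^0,\pi^0,k^0)\in\ker E'(z^*)$ and $\delta>0$ with $a+\delta\le y^*+\varphi^0\le b-\delta$ in $\overline\Omega$.*

**Assumption 2.2** (Regular data). *$a,b\in\mathbf C^{1,1}(\overline\Omega)$, $f\in\mathbf W^{1,4}(\Omega)$ and $g|_{\Gamma_1}\in\mathbf H^2_{loc}(\Gamma_1)$.*

**Remark 2.1.** In [5] it is assumed that $\nu>\mathcal M(y^*)$, where $\mathcal M(y)$ is the supremum of $|((v\cdot\nabla)y,v)|/\|\nabla v\|^2$ over nonzero solenoidal $v\in\mathbf H_0^1(\Omega)$. In that case the state is unique and depends smoothly on $u$ near $u^*$. Local optimality and quadratic growth then have the same meaning here as in [5], and the Slater condition of [5] implies Assumption 2.1.

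**Lemma 2.1.** *For $z,\hat z\in\mathcal T_1$,*
$$\tag{2.6}\|\hat z-z\|_Z\le C(\|\hat y-y\|+\|\hat u-u\|_{\mathcal U}).$$
*Each $\mathcal T_r$ is weakly sequentially compact. If $z_j\rightharpoonup z$ in $\mathcal T_r$, then $y_j\to y$ uniformly. If in addition $\limsup J(z_j)\le J(z)$, then $z_j\to z$ in $Z$.*

*Proof.* The velocities in $\mathcal T_1$ are uniformly bounded, so (2.2) gives (2.6) with $\|\hat y-y\|_{L^4}$ on the right. Ehrling's inequality replaces this norm by the $L^2$ norm. The compact embedding $W^{1,4}\hookrightarrow C(\overline\Omega)$ gives the uniform convergence and allows passage to the limit in $E(z_j)=0$. Finally, $\limsup J(z_j)\le J(z)$ forces $\|u_j\|_{\mathcal U}\to\|u\|_{\mathcal U}$. Hence $u_j\to u$, and (2.6) applies. $\square$

The next lemma replaces the smallness condition. Results of this kind are known (cf. [7, 12]), and we include a short two-dimensional proof.

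**Lemma 2.2.** *Let $L=E'(z^*)$.*

(i) *Let $B$ be empty or a closed disc in $\Omega$. Let $\Lambda\in Y^*=\mathbf W_0^{1,4/3}(\Omega)\times L^{4/3}(\Omega)$ satisfy $\langle\Lambda,L\zeta\rangle=0$ for all $\zeta\in Z_0$ with $\varphi=0$ near $B$. Then $\Lambda=0$ in $\Omega\setminus B$.*

(ii) *The operator $L:Z_0\to Y$ has a bounded linear right inverse.*

(iii) *If $\mathcal V$ is a dense subspace of $\mathcal U$, there is a bounded linear $\mathcal R:Y_0\to Z_0$ with $L\mathcal R=I$ whose control component takes values in a finite-dimensional subspace of $\mathcal V$.*

*Proof.* (i) Write $\Lambda=(\lambda,-q)$. Choose a small open disc $D$ centred on $\Gamma_1$, with $\overline D\cap\Gamma\subset\Gamma_1$ and $D\cap B=\emptyset$. Extend $\lambda$ and $q$ by zero, and extend $y^*$ as a $W^{1,4}$ field. Test fields supported in the connected open set $\mathcal O=(\Omega\cup D)\setminus B$ are allowed, and so are all pressures. Therefore
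$$-\nu\Delta\lambda+\nabla q=(\nabla\lambda+\nabla\lambda^T)y^*,\qquad\operatorname{div}\lambda=0\quad\text{in }\mathcal O.$$
Interior regularity gives first $\lambda\in W^{2,4/3}_{loc}\subset W^{1,4}_{loc}$ and then $\lambda\in W^{2,4}_{loc}$. For $\omega=\operatorname{curl}\lambda$ we obtain
$$|\Delta\lambda|=|\nabla\omega|,\qquad|\Delta\omega|\le C(|\nabla\omega|+|\nabla y^*||\nabla\lambda|),$$
so $\omega\in W^{2,4}_{loc}$.

Let $\partial,\bar\partial$ be the Cauchy-Riemann operators. Then $W=\partial(\lambda_1,\lambda_2,\omega)$ solves $\bar\partial W=AW$ with a matrix $A\in L^4$. We now use Carleman's similarity argument. On a sufficiently small disc, with Cauchy transform $\mathcal C$, the equation $M=I+\mathcal C(AM)$ is solvable by contraction in $L^\infty$. The solution belongs to $W^{1,4}$ and is uniformly close to $I$, and $M^{-1}W$ is holomorphic. Thus $W$ has the unique continuation property. It vanishes in $D\setminus\overline\Omega$, hence in $\mathcal O$. It follows that $\lambda=0$, and then $q=0$, in $\mathcal O$.

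(ii) The restriction $L_0$ of $L$ to $\{k=0\}$ is a compact perturbation of an isomorphism onto $Y_0$. Its kernel is finite-dimensional, and its range is closed and of finite codimension. Hence the range of $L$ is closed, and it equals $Y$ by (i). A right inverse is obtained by combining a bounded right inverse of $L_0$ on its range with preimages of a basis of a complement.

(iii) The directions with $k\in\mathcal V$ are dense in $\{\zeta\in Z_0:k\in\mathcal U\}=L^{-1}(Y_0)$. Their image is dense in $Y_0$ and contains the range of $L_0$, so it equals $Y_0$. We repeat the construction in (ii) with preimages chosen among these directions. $\square$

## 3. MOREAU-YOSIDA REGULARIZATION

For $\gamma>0$, the penalized problem is
$$(\mathcal P_\gamma)\qquad\min_{z\in\mathcal T}\ J_\gamma(z):=J(z)+\frac\gamma2\|w(y)\|^2.$$
To estimate its error, we compare an inadmissible triple with the solution of a proximal problem on $U_{ad}$. Assumptions 2.1 and 2.2 are in force in Subsections 3.1-3.3.

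**3.1. Optimality conditions.** Consider the compact set
$$\mathcal A=\Big\{x\in\overline\Omega:\min_{i=1,2}\min\{b_i-y_i^*,\ y_i^*-a_i\}(x)\le\delta/2\Big\}.$$
Since $\varphi^0=0$ on $\Gamma\setminus\Gamma_1$, we have $\mathcal A\cap\Gamma\subset\Gamma_1$. For a vector measure $\mu$ we write $|\mu|=|\mu_1|+|\mu_2|$.

**Lemma 3.1.** *There are $r_0,C>0$ with the following property. Let $K\ge0$ and $\bar y\in\mathbf L^2(\Omega)$. Let $z\in U_{ad}\cap\mathcal T_{r_0}$ be a local minimizer on $U_{ad}$ of $J(z)+\frac K2\|y-\bar y\|^2$, and suppose $K\|y-\bar y\|\le1$. Put $\ell=y-y_d+K(y-\bar y)$. Then there are a vector Radon measure $\mu$ and $\Lambda\in Y^*$ such that*
$$\tag{3.1}(\ell,\varphi)+\alpha(u,k)_{\mathcal U}+\langle\mu,\varphi\rangle+\langle\Lambda,E'(z)\zeta\rangle=0\qquad\forall\zeta\in Z_0,$$
$$\tag{3.2}\operatorname{supp}\mu_i^+\subset\{y_i=b_i\}\subset\mathcal A,\qquad\operatorname{supp}\mu_i^-\subset\{y_i=a_i\}\subset\mathcal A,$$
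$$\tag{3.3}\|\ell\|+|\mu|(\overline\Omega)+\|\Lambda\|_{Y^*}\le C.$$

*Proof.* By Lemma 2.2(ii) and a Neumann series, $E'(z)$ has uniformly bounded right inverses $\mathcal R_z$ for $z$ near $z^*$. The direction $\tilde\zeta=\zeta^0-\mathcal R_zE'(z)\zeta^0$ belongs to $\ker E'(z)$. For small $r_0$ it satisfies
$$a+\delta/2\le y+\tilde\varphi\le b-\delta/2,$$
and the active sets of $y$ lie in $\mathcal A$. Thus Robinson's constraint qualification holds. The multiplier rule [1, Section 3.1] gives (3.1), with $\mu$ in the normal cone at $y$ to $\{\psi\in\mathbf C(\overline\Omega):a\le\psi\le b\}$. This yields (3.2) and
$$\frac\delta2|\mu|(\overline\Omega)\le-\langle\mu,\tilde\varphi\rangle=(\ell,\tilde\varphi)+\alpha(u,\tilde k)_{\mathcal U}\le C.$$
Testing (3.1) on the range of $\mathcal R_z$ bounds $\Lambda$. $\square$

Up to and including Proposition 3.1, $z$ and $\mu$ are as in Lemma 3.1. All constants depend only on the data, $z^*$ and the Slater direction. In particular, they do not depend on $K$. From (3.1) and (3.3),
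$$\tag{3.4}|\alpha(u,\varphi)_{\mathcal U}+\langle\mu,\varphi\rangle|\le C\big(\|\varphi\|_{L^4}+\|\mathcal S(\varphi,\pi)\|_Y\big)$$
for all $(\varphi,\pi)\in\mathbf W^{1,4}\times L^4$ with $\varphi|_\Gamma\in\mathbf H_0^1(\Gamma_1)$. The test field need not be solenoidal. We also fix an arbitrary $\hat z\in\mathcal T_{r_0}$ and write
$$e=\hat y-y,\qquad\rho=\|\hat z-z\|_Z.$$

**3.2. Regularity of the control and of the multiplier.** Let $d(x)=\operatorname{dist}(x,\Gamma)$. In a tubular neighbourhood of $\Gamma$ we use the coordinates $x=\Psi(\xi,t)=\xi-tn(\xi)$, with $\xi\in\Gamma$ and $t=d(x)$. The point $\xi+s$ is obtained from $\xi$ by moving the arclength $s$ along $\Gamma$.

Put $N_j=\{x\in\overline\Omega:\operatorname{dist}(x,\mathcal A\cap\Gamma)<jd_0\}$ for $j=1,2,3$. These sets are empty if $\mathcal A\cap\Gamma$ is empty. For small $d_0>0$ there is a smooth function $\theta$, supported in the tubular neighbourhood, that equals $1$ on $N_3$ and vanishes near $\Gamma\setminus\Gamma_1$. By compactness, every sufficiently small $d_1\in(0,d_0]$ satisfies
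$$\tag{3.5}\{x\in\overline\Omega:\operatorname{dist}(x,\mathcal A)\le d_1,\ d(x)\le d_1\}\subset N_1.$$

Let $\Phi_s$ be the flow of the vector field $\theta\,\partial_\xi\Psi$. It consists of diffeomorphisms of $\overline\Omega$ that preserve $d$ and fix a neighbourhood of $\Gamma\setminus\Gamma_1$. For $|s|\le1$ define, componentwise,
$$U_s\psi=\psi\circ\Phi_s,\qquad D_s=U_s-I,\qquad Q_s=D_s+D_{-s}=-D_{-s}D_s.$$
Integration along the flow and duality give
$$\|D_s\psi\|_{L^4}\le C|s|\|\psi\|_{W^{1,4}},\quad\|D_s\psi\|_{W^{-1,4}}\le C|s|\|\psi\|_{L^4},\quad\|D_s\psi\|_{L^2(\Gamma)}\le C|s|\|\psi\|_{\mathcal U}.$$

**Lemma 3.2.** *For $|s|\le1$,*
$$\tag{3.6}|\langle\mu,Q_s\hat y\rangle|\le C(s^2+|s|\rho).$$
*Moreover, $\|u\|_{H^2(\Gamma\cap N_3)}+\|y\|_{C^{1,1/2}(N_2)}\le C$.*

*Proof.* Step 1: Commutators. Write $\mathbf y=(y,p)$, with the norm of $\mathbf W^{1,4}\times L^4/\mathbb R$. Then $\mathcal S\mathbf y=(F,0)$, where $F=f-(y\cdot\nabla)y$ is bounded in $L^4$.

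The operator $\mathcal S_s=U_s\mathcal SU_{-s}$ arises from $\mathcal S$ by replacing each $\partial_i$ by a vector field with coefficients smooth in $(s,x)$. Hence $s\mapsto\mathcal S_s$ is smooth in the norm of operators from $\mathbf W^{1,4}\times L^4/\mathbb R$ to $Y$. From $\mathcal S_sU_s\mathbf y=(U_sF,0)$ we get
$$\tag{3.7}\mathcal SD_s\mathbf y=(D_sF,0)-(\mathcal S_s-\mathcal S)U_s\mathbf y,$$
$$\tag{3.8}\mathcal SQ_s\mathbf y=(Q_sF,0)-(\mathcal S_s+\mathcal S_{-s}-2\mathcal S)\mathbf y-\sum_\pm(\mathcal S_{\pm s}-\mathcal S)D_{\pm s}\mathbf y.$$
The traces of $D_{\pm s}y$ belong to $\mathbf H_0^1(\Gamma_1)$. Set
$$\eta^2=\tfrac12\big(\|D_sy\|_{\mathcal U}^2+\|D_{-s}y\|_{\mathcal U}^2\big).$$
By (3.7) and (2.2), the norms of $D_{\pm s}\mathbf y$ are at most $C(|s|+\eta)$. Since $f\in W^{1,4}$ and $\|D_s\nabla y-\nabla D_sy\|_{L^4}\le C|s|$, it follows that $\|D_sF\|_{L^4}\le C(|s|+\eta)$. Now (3.8) yields
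$$\|Q_sy\|_{L^4}+\|\mathcal SQ_s\mathbf y\|_Y\le C(s^2+|s|\eta).$$

Step 2: The second difference as a test function. We have
$$2(y,D_sy)_{\mathcal U}=\|U_sy\|_{\mathcal U}^2-\|y\|_{\mathcal U}^2-\|D_sy\|_{\mathcal U}^2.$$
After a change of variables, $\|U_sy\|_{\mathcal U}^2=\int_\Gamma|y'|^2j_s$ with a weight $j_s$ that is smooth in $s$. Adding the identities for $s$ and $-s$ gives $(y,Q_sy)_{\mathcal U}=-\eta^2+O(s^2)$. Integration by parts gives
$$|(g,Q_sy)_{\mathcal U}|\le C\|Q_sy\|_{L^2(\Gamma)}\le C|s|\eta.$$
Since $u=y-g$ on $\Gamma$, inserting $Q_s\mathbf y$ in (3.4) yields
$$|\langle\mu,Q_sy\rangle-\alpha\eta^2|\le C(s^2+|s|\eta).$$
On $\operatorname{supp}\mu_i^+$ the function $y_i-b_i$ attains its maximum, so $Q_sy_i\le Q_sb_i\le Cs^2$ there. Likewise $Q_sy_i\ge-Cs^2$ on $\operatorname{supp}\mu_i^-$. Thus $\langle\mu,Q_sy\rangle\le Cs^2$, and we conclude that
$$\tag{3.9}\eta\le C|s|,\qquad\|D_{\pm s}u\|_{\mathcal U}\le C|s|,\qquad|\langle\mu,Q_sy\rangle|\le Cs^2.$$

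On $\Gamma\cap N_3$ the flow is locally a translation, so (3.9) bounds $u$ in $H^2(\Gamma\cap N_3)$. Let $\chi$ be a smooth function supported in $N_3$ and equal to $1$ on $N_2$, and normalize $p$ to have mean zero. Estimate (2.2) with $m=2$, applied to $(\chi y,\chi p)$, bounds $\chi y$ in $W^{2,4}\hookrightarrow C^{1,1/2}$.

Step 3: The difference $e$. The pair $\mathbf e=(e,\hat p-p)$ satisfies $\mathcal S\mathbf e=(F_e,0)$, where
$$F_e=-(e\cdot\nabla)y-(\hat y\cdot\nabla)e,\qquad\|F_e\|_{L^4}\le C\rho.$$
The analogue of (3.7) gives $\|D_se\|_{L^4}+\|\mathcal SD_s\mathbf e\|_Y\le C|s|\rho$. By a change of variables and (3.9),
$$(u,D_se)_{\mathcal U}=(D_{-s}u,e)_{\mathcal U}+O(|s|\rho)=O(|s|\rho).$$
Hence (3.4) gives $|\langle\mu,D_{\pm s}e\rangle|\le C|s|\rho$. Together with (3.9), this proves (3.6). $\square$

For $0<r\le d_1$, divide $\Gamma$ into disjoint half-open arcs $I_j$ of lengths between $r$ and $2r$. We call the sets $P_j=\Psi(I_j\times[0,r])$ the *boxes of size $r$*.

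**Lemma 3.3.** *If $d_1$ is small enough, then for all $0<r\le d_1$ the boxes of size $r$ satisfy*
$$\tag{3.10}\sum_j|\mu|(P_j)^{3/2}\le Cr^{1/2}.$$

*Proof.* We identify $\mathbb R^2$ with $\mathbb C$.

Step 1: We claim that every function $H$ that is holomorphic near $\overline\Omega$, with $|\arg H|\le\pi/6$, satisfies
$$\tag{3.11}\int_{N_1}|H|\,d|\mu|\le C\big(\|H\|_{L^2(\Gamma)}+\|H\|_{L^4(\Omega)}\big).$$
The sets $\{y_i=a_i\}$ and $\{y_i=b_i\}$ are separated by a uniform distance, because $b-a\ge2\delta$ and $y$ is bounded in $C^{0,1/2}$. We can therefore fix finitely many smooth functions $\chi\ge0$, supported in $N_2$ and with sum $1$ on $N_1$, such that each $\mu_i$ has a single sign $s_i\in\{\pm1\}$ on the support of each $\chi$.

For one such $\chi$, consider the vector field
$$V=(s_1+\mathrm is_2)\overline H.$$
It is antiholomorphic, hence harmonic and solenoidal. Its angle with $(s_1,s_2)$ is at most $\pi/6<\pi/4$, so $s_iV_i\ge c|H|$ for $i=1,2$. Consequently
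$$\langle\mu,\chi V\rangle\ge c\int\chi|H|\,d|\mu|.$$
Furthermore,
$$\Delta(\chi V)=2\sum_l\partial_l(V\partial_l\chi)-V\Delta\chi,\qquad\operatorname{div}(\chi V)=V\cdot\nabla\chi,$$
so $\|\mathcal S(\chi V,0)\|_Y\le C\|H\|_{L^4}$. Lemma 3.2 and integration by parts give $|(u,\chi V)_{\mathcal U}|\le C\|H\|_{L^2(\Gamma)}$. We apply (3.4) and sum over $\chi$ to obtain (3.11).

Step 2: Put $m_j=|\mu|(P_j)$ and $\Sigma=\sum_jm_j^{3/2}$. We may assume $\Sigma>0$. Let $R$ be a radius for which $\Omega$ satisfies the uniform exterior disc condition, and let $d_1\le R$. Choose $\xi_j\in I_j$, put $n_j=n(\xi_j)$ and $o_j=\xi_j+rn_j$, and define
$$G(x)=r\sum_jm_j^{3/2}\Big(\frac{n_j}{o_j-x}+\frac2R\Big).$$
The open disc of radius $R/2$ about $o_j+\frac R2n_j$ lies in the exterior disc at $\xi_j$. Hence $|o_j-x|^2+R\,n_j\cdot(o_j-x)\ge0$ on $\overline\Omega$, which means
$$\operatorname{Re}\frac{n_j}{o_j-x}=\frac{n_j\cdot(o_j-x)}{|o_j-x|^2}\ge-\frac1R.$$
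Every bracket in $G$ thus has positive real part. The principal root $H=G^{1/3}$ is therefore holomorphic near $\overline\Omega$, with $|\arg H|\le\pi/6$.

For $x\in P_j$ we have $|o_j-x|\le4r$ and $n_j\cdot(o_j-x)\ge r-Cr^2\ge r/2$. It follows that
$$|H|\ge c\,m_j^{1/2}\quad\text{on }P_j.$$

Next we bound the norms of $H$. The functions $|o_j-x|^{-1}$ are uniformly bounded in $L^{4/3}(\Omega)$, so
$$\|H\|_{L^4}=\|G\|_{L^{4/3}}^{1/3}\le C(r\Sigma)^{1/3}.$$
For the boundary norm we use Kolmogorov's argument. Fix $x_0\in\Omega$. Harmonic measure at $x_0$ has a density on $\Gamma$ that is bounded below by a positive constant. The function $\operatorname{Re}H^2$ is harmonic and is at least $|H|^2/2$. Therefore
$$\|H\|_{L^2(\Gamma)}^2\le C\operatorname{Re}H^2(x_0)\le C(r\Sigma)^{2/3}.$$
By (3.5), $P_j\cap\operatorname{supp}\mu\subset N_1$. So (3.11) gives $\Sigma\le C(r\Sigma)^{1/3}$, which is (3.10). $\square$

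**Lemma 3.4.** *For $x\in\Omega$ with $\operatorname{dist}(x,\mathcal A)\le d_1$,*
$$|\nabla^2\hat y(x)|\le C\big(d(x)^{-1/2}+\rho\,d(x)^{-3/2}\big).$$

*Proof.* Write $d=d(x)$. Apply (2.3) on $B_{d/2}(x)$ to $y-y(x)$ and to $e-e(x)$, using their $C^{0,1/2}$ bounds. On $B_{d/4}(x)$ this gives
$$|\nabla y|\le Cd^{-1/2},\quad\|\nabla^2y\|_{L^4}\le Cd^{-1},\quad|\nabla e|\le C\rho d^{-1/2},\quad\|\nabla^2e\|_{L^4}\le C\rho d^{-1}.$$
By the product rule, the right-hand sides $F$ and $F_e$ from the proof of Lemma 3.2 satisfy $\|\nabla F\|_{L^4}\le Cd^{-1}$ and $\|\nabla F_e\|_{L^4}\le C\rho d^{-1}$ on that disc. Estimate (2.4), applied to $e-e(x)$, now yields $|\nabla^2e(x)|\le C\rho d^{-3/2}$.

Let $y^1$ be the first order Taylor polynomial of $y$ at $x$. It is harmonic and solenoidal, and $|y-y^1|\le Cd^{3/2}$ on $B_{d/4}(x)$. For $d\le d_1$ this bound follows from (3.5) and Lemma 3.2, and for $d>d_1$ it follows from the gradient bound above. Applying (2.4) to $y-y^1$ gives $|\nabla^2y(x)|\le Cd^{-1/2}$. $\square$

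**3.3. An exact penalty inequality.** We now replace the point values of $\hat y$ seen by $\mu$ with averages. The shape of the averaging region depends on the distance to $\Gamma$ and on the local mass of $\mu$.

**Proposition 3.1.** *There are $h_0,C>0$ such that*
$$\tag{3.12}\langle\mu,\hat y-y\rangle\le C\big(h^2+h\rho+h^{-1}\|w(\hat y)\|\big)\qquad\text{for }0<h\le h_0.$$

*Proof.* Write $w=w(\hat y)$. Let $(m,\psi)$ run through the four pairs $(\mu_i^+,\hat y_i-b_i)$ and $(\mu_i^-,a_i-\hat y_i)$, $i=1,2$. Then $\psi\le|w|$. By (3.2), the left-hand side of (3.12) equals $\sum\int\psi\,dm$.

Step 1: Tangential averaging. Put
$$\psi_h=\frac1{2h}\int_{-h}^hU_s\psi\,ds=\psi+\frac1{2h}\int_0^hQ_s\psi\,ds.$$
From (3.6) and $|Q_sa|+|Q_sb|\le Cs^2$ we obtain
$$\langle\mu,\hat y-y\rangle\le\sum\int\psi_h\,dm+C(h^2+h\rho).$$
It remains to bound $\int\psi_h\,dm$ from above for one pair $(m,\psi)$.

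Step 2: The layer $\{d\le h\}$. Let $P_j$ be the boxes of size $h$, and put $m_j=m(P_j)$. We omit the boxes with $m_j=0$ and set
$$t_j=h^{3/2}m_j^{1/2}.$$
For small $h_0$ we have $t_j\le h$.

Let $x=\Psi(\xi,t)\in P_j\cap\operatorname{supp}m$, $|s|\le h$ and $0\le\tau\le t_j$. Then $x\in N_1$. For small $h_0$, the points $\Psi(\xi+s,t+\tau)$ lie in $N_2$, and $\Phi_sx=\Psi(\xi+s,t)$. On $N_2$ the fields $y,a,b$ are uniformly Lipschitz, while $\|e\|_{C^{0,1/2}}\le C\rho$. Hence
$$\psi(\Phi_sx)\le|w|(\Psi(\xi+s,t+\tau))+C(t_j+\rho t_j^{1/2}).$$
Averaging in $s$ and $\tau$ gives
$$\psi_h(x)\le C\big(t_j+\rho t_j^{1/2}+(ht_j)^{-1/2}\|w\|_{L^2(\tilde P_j)}\big).$$
Here $\tilde P_j=\Psi(\tilde I_j\times[0,2h])$, and $\tilde I_j$ is the arc $I_j$ prolonged by $h$ at both ends. The sets $\tilde P_j$ have bounded overlap.

By (3.10),
$$\sum_jm_jt_j=h^{3/2}\sum_jm_j^{3/2}\le Ch^2,\qquad\sum_j\frac{m_j^2}{ht_j}=h^{-5/2}\sum_jm_j^{3/2}\le Ch^{-2}.$$
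Since also $\sum_jm_j\le C$, the Cauchy-Schwarz inequality gives
$$\int_{\{d\le h\}}\psi_h\,dm\le C(h^2+h\rho+h^{-1}\|w\|).$$

Step 3: The region $\{d>h\}$. Fix $|s|\le h$. For $x\in\operatorname{supp}m$ with $d(x)>h$, let $B_x$ be the disc with centre $\Phi_sx$ and radius $h\,d(x)^{1/4}$. For small $h_0$ this radius is at most $d(x)/2$, and $B_x$ lies within distance $d_1$ of $\mathcal A$.

The linear term of a Taylor expansion at the centre has mean zero on $B_x$. Lemma 3.4 therefore gives
$$\psi(\Phi_sx)\le\frac1{|B_x|}\int_{B_x}|w|+Ch^2d(x)^{1/2}\big(d(x)^{-1/2}+\rho\,d(x)^{-3/2}\big).$$
The last term is at most $C(h^2+h\rho)$. Thus
$$\tag{3.13}\int_{\{d>h\}}U_s\psi\,dm\le\|w\|\|\kappa\|+C(h^2+h\rho),\qquad\kappa:=\int_{\{d>h\}}\frac{\mathbf 1_{B_x}}{|B_x|}\,dm(x).$$
Moreover,
$$\|\kappa\|^2=\iint\frac{|B_x\cap B_{\tilde x}|}{|B_x||B_{\tilde x}|}\,dm(x)\,dm(\tilde x)\le Ch^{-2}\iint_{B_x\cap B_{\tilde x}\ne\emptyset}d(x)^{-1/2}\,dm(x)\,dm(\tilde x).$$

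We show that the last double integral is bounded. Pairs with $d(x)>d_1/3$ contribute at most $C$. If $B_x$ and $B_{\tilde x}$ intersect, then $d(\tilde x)\le3d(x)$ and $|x-\tilde x|\le Cd(x)$. Let $r=2^{-l}d_1$ with $l\ge0$, and consider the intersecting pairs with $r/6<d(x)\le r/3$. Both points lie in boxes of size $r$, and the box of $\tilde x$ is one of boundedly many boxes near that of $x$. By (3.10), the $m\otimes m$ measure of these pairs is at most
$$C\sum_jm(P_j)^2\le C\Big(\sum_jm(P_j)^{3/2}\Big)^{4/3}\le Cr^{2/3}.$$
Their contribution is at most $Cr^{1/6}$, which is summable over $l$.

Hence $\|\kappa\|\le Ch^{-1}$. Averaging (3.13) over $s$ completes the proof. $\square$

We can now prove the main result.

**Theorem 3.1.** *Let $z^*$ be a local solution of (2.1), and let Assumptions 2.1 and 2.2 hold. Then there are $r,C>0$ and $c\ge0$ such that*
$$\tag{3.14}J(z^*)+c\|\hat z-z^*\|_Z^2\le J(\hat z)+C\|w(\hat y)\|^{2/3}\qquad\forall\hat z\in\mathcal T_r.$$
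*If $z^*$ satisfies quadratic growth, one can take $c>0$.*

*Proof.* Decrease $r_0$ so that (2.5) holds on $U_{ad}\cap\mathcal T_{r_0}$, with $\sigma=0$ if quadratic growth is not assumed.

Step 1: Choice of $K$. By (2.6), there is $c_1>0$ such that all $z,\hat z\in\mathcal T_{r_0}$ satisfy
$$\tfrac12\|e\|^2+\tfrac\alpha2\|\hat u-u\|_{\mathcal U}^2\ge3c_1\rho^2.$$
Since $E$ is quadratic, $E'(z)(\hat z-z)=-(\operatorname{div}(e\otimes e),0)$. By Ehrling's inequality we can fix $K>0$ such that, for every $\Lambda$ obeying the bound (3.3),
$$|\langle\Lambda,E'(z)(\hat z-z)\rangle|\le C\|e\|_{L^8}^2\le c_1\rho^2+\frac K2\|e\|^2.$$
This choice is possible because the constant in (3.3) does not depend on $K$.

Step 2: The proximal problem. Given $\hat z\in\mathcal T_r$, let $z$ minimize
$$\tilde J(z)=J(z)+\frac K2\|y-\hat y\|^2$$
over $U_{ad}\cap\mathcal T_{r_0}$. A minimizer exists by Lemma 2.1. From $\tilde J(z)\le\tilde J(z^*)$ and $J(z)\ge J(z^*)$ we get
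$$\|y-\hat y\|\le\|y^*-\hat y\|,\qquad J(z)\le J(z^*)+\frac K2\|y^*-\hat y\|^2.$$
The velocity determines an element of $\mathcal T$. So Lemma 2.1 shows that $z\to z^*$ as $\hat z\to z^*$, whichever minimizers are chosen. For small $r$ we therefore have $\|z-z^*\|_Z<r_0$ and $K\|y-\hat y\|\le1$. Lemma 3.1 applies with $\bar y=\hat y$.

Step 3: Comparison. We expand the quadratic functional $\tilde J$ at $z$ and use (3.1) and Step 1:
$$\begin{aligned}J(\hat z)=\tilde J(\hat z)&=\tilde J(z)-\langle\mu,e\rangle-\langle\Lambda,E'(z)(\hat z-z)\rangle+\tfrac{1+K}2\|e\|^2+\tfrac\alpha2\|\hat u-u\|_{\mathcal U}^2\\&\ge J(z)-\langle\mu,e\rangle+2c_1\rho^2.\end{aligned}$$
In (3.12) take $h=\|w(\hat y)\|^{1/3}$, which is at most $h_0$ for small $r$. If $w(\hat y)=0$, let $h\to0$ instead. Young's inequality gives
$$\langle\mu,e\rangle\le c_1\rho^2+C\|w(\hat y)\|^{2/3}.$$
Consequently
$$J(\hat z)+C\|w(\hat y)\|^{2/3}\ge J(z^*)+\sigma\|z-z^*\|_Z^2+c_1\|\hat z-z\|_Z^2.$$
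This proves (3.14) with $c=\frac12\min\{\sigma,c_1\}$. $\square$

**3.4. Convergence analysis.** From now on, $z^*$ is a strict local solution, and Assumptions 2.1 and 2.2 are imposed only where stated. We fix $r>0$ so small that $z^*$ is the only minimizer of $J$ on $U_{ad}\cap\mathcal T_r$ and, when Theorem 3.1 applies, (3.14) holds. The next lemma serves both regularizations.

**Lemma 3.5.** *Consider triples $z\in\mathcal T_r$ with $J_\gamma(z)\le J(z^*)+\eta$, where $\eta\ge0$.*

(i) *If $\gamma\to\infty$ and $\eta\to0$, then $z\to z^*$ in $Z$.*

(ii) *Under Assumptions 2.1 and 2.2 and quadratic growth,*
$$\|z-z^*\|_Z^2+\gamma\|w(y)\|^2+|J(z)-J(z^*)|\le C(\gamma^{-1/2}+\eta).$$

*Proof.* (i) Since $J\ge0$, we have $w(y)\to0$ in $\mathbf L^2(\Omega)$. Every weak cluster point is thus admissible and has cost at most $J(z^*)$, so it equals $z^*$. Lemma 2.1 gives strong convergence.

(ii) Young's inequality gives $Ct^{2/3}\le\frac\gamma4t^2+C'\gamma^{-1/2}$ for $t\ge0$. By (3.14) and the hypothesis,
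$$c\|z-z^*\|_Z^2-\frac\gamma4\|w(y)\|^2-C'\gamma^{-1/2}\le J(z)-J(z^*)\le\eta-\frac\gamma2\|w(y)\|^2.$$
The assertion follows. $\square$

**Theorem 3.2.** *Let $\nu>0$ be arbitrary, and let $z^*$ be a strict local solution of (2.1). For each $\gamma>0$, the functional $J_\gamma$ attains its minimum on $\mathcal T_r$. Any such minimizers $z_\gamma$ have the following properties.*

(i) *$z_\gamma\to z^*$ in $Z$ as $\gamma\to\infty$, and $z_\gamma$ is a local solution of $(\mathcal P_\gamma)$ for large $\gamma$.*

(ii) *Under Assumptions 2.1 and 2.2 and quadratic growth,*
$$\|u_\gamma-u^*\|_{\mathcal U}+\|y_\gamma-y^*\|_{W^{1,4}}+\|p_\gamma-p^*\|_{L^4/\mathbb R}\le C\gamma^{-1/4},$$
$$0\le J(z^*)-J_\gamma(z_\gamma)\le C\gamma^{-1/2},\qquad\|w(y_\gamma)\|\le C\gamma^{-3/4}.$$

*Proof.* Existence follows from Lemma 2.1. Since $J_\gamma(z_\gamma)\le J_\gamma(z^*)=J(z^*)$, Lemma 3.5 applies with $\eta=0$. For large $\gamma$ we have $\|z_\gamma-z^*\|_Z<r$, so $z_\gamma$ is a local solution. $\square$

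## 4. SOURCE REPRESENTATION AND LAVRENTIEV REGULARIZATION

As in [5, Theorem 4.2], let $T:\mathbf L^2(\Omega)\to\mathcal U$ be linear and bounded, with dense range. For $0<\varepsilon,\beta\le1$, consider
$$(P_{\varepsilon,\beta})\qquad\begin{cases}\min\ \mathcal J(z,v):=J(z)+\frac\beta2\|v\|^2\\ \text{subject to}\\ (z,v)\in\mathcal T\times\mathbf L^2(\Omega),\quad u=Tv,\\ a\le\varepsilon v+y\le b\quad\text{a.e. in }\Omega.\end{cases}$$
Every feasible pair satisfies $|w(y)|\le\varepsilon|v|$ almost everywhere. Therefore
$$\tag{4.1}J_\gamma(z)\le\mathcal J(z,v)\qquad\text{for }\gamma=\beta/\varepsilon^2.$$
We measure how well $u^*$ is represented by
$$\mathcal D(\varepsilon,\beta)=\inf_{v\in\mathbf L^\infty(\Omega)}\big(\|Tv-u^*\|_{\mathcal U}+\varepsilon\|v\|_{L^\infty}+\beta\|v\|^2\big).$$
Since $T(\mathbf L^\infty(\Omega))$ is dense in $\mathcal U$, we have $\mathcal D(\varepsilon,\beta)\to0$ as $\varepsilon,\beta\to0$.

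**4.1. Feasible points.** The following is a quantitative version of [5, Lemma 4.1] that needs no control-to-state map.

**Lemma 4.1.** *Let Assumption 2.1 hold. For $v\in\mathbf L^\infty(\Omega)$, put $\tau=\|Tv-u^*\|_{\mathcal U}+\varepsilon\|v\|_{L^\infty}$. There are $\tau_0,C>0$, independent of $v$, $\varepsilon$ and $\beta$, such that for $\varepsilon,\tau\le\tau_0$ the problem $(P_{\varepsilon,\beta})$ has a feasible pair $(\tilde z,\tilde v)$ with*
$$\|\tilde z-z^*\|_Z+\|\tilde v-v\|_{L^\infty}\le C\tau.$$

*Proof.* Take $\mathcal R$ from Lemma 2.2(iii) with $\mathcal V=T(\mathbf L^\infty(\Omega))$. Approximate $\zeta^0$ by a direction $\zeta\in Z_0$ with $k\in\mathcal V$, and put $\zeta^1=\zeta-\mathcal RE'(z^*)\zeta$. Then $\zeta^1\in\ker E'(z^*)$ and $k^1\in\mathcal V$. If the approximation is close enough, $\zeta^1$ satisfies Assumption 2.1 with $\delta/2$ in place of $\delta$. Choose a finite-dimensional space $V_0\subset\mathbf L^\infty(\Omega)$ on which $T$ is injective and such that $T(V_0)$ contains $k^1$ and the control components of the range of $\mathcal R$.

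By extension of boundary values, there is $\zeta^v\in Z_0$ with control component $Tv-u^*$ and $\|\zeta^v\|_Z\le C\tau$. For $0\le t\le1$ put
$$z_t=z^*+\zeta^v+t\zeta^1.$$
Then $E(z_t)\in Y_0$ and $\|E(z_t)\|_Y\le C(\tau+t^2)$.

For small $t$ and $\tau$, the map $\xi\mapsto\xi-E(z_t+\mathcal R\xi)$ has Lipschitz constant at most $1/2$ on a fixed ball about zero in $Y_0$. It thus has a fixed point with $\|\xi\|_Y\le2\|E(z_t)\|_Y$. The triple $\tilde z=z_t+\mathcal R\xi$ belongs to $\mathcal T$. Its control is $T\tilde v$, where $\tilde v-v\in V_0$, and
$$\|\tilde z-z^*\|_Z+\|\tilde v-v\|_{L^\infty}\le C(t+\tau),$$
$$\|\varepsilon\tilde v+\tilde y-y^*-t\varphi^1\|_{L^\infty}\le C_0(\tau+t^2+\varepsilon t).$$
By convexity, $a+t\delta/2\le y^*+t\varphi^1\le b-t\delta/2$. Take $t=4C_0\tau/\delta$. If $\tau_0$ is small, then $C_0(t+\varepsilon)\le\delta/4$, and $(\tilde z,\tilde v)$ is feasible. $\square$

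**4.2. Convergence analysis.**

**Theorem 4.1.** *Let $\nu>0$ be arbitrary, and let $z^*$ be a strict local solution of (2.1) that satisfies Assumption 2.1. For small $\varepsilon$ and $\beta$, the functional $\mathcal J$ attains its minimum over the feasible pairs of $(P_{\varepsilon,\beta})$ with $z\in\mathcal T_r$. Any such minimizers $(z_{\varepsilon,\beta},v_{\varepsilon,\beta})$ have the following properties.*

(i) *If $\beta\to0$ and $\varepsilon^2/\beta\to0$, then $z_{\varepsilon,\beta}\to z^*$ in $Z$, and the pairs are eventually local solutions of $(P_{\varepsilon,\beta})$.*

(ii) *If Assumption 2.2 and quadratic growth also hold, then*
$$\tag{4.2}\|z_{\varepsilon,\beta}-z^*\|_Z^2+|J(z_{\varepsilon,\beta})-J(z^*)|\le C\Big(\frac\varepsilon{\sqrt\beta}+\mathcal D(\varepsilon,\beta)\Big).$$
*If moreover $u^*\in T(\mathbf L^\infty(\Omega))$ and $\beta=\varepsilon^{2/3}$, then*
$$\|Tv_{\varepsilon,\beta}-u^*\|_{\mathcal U}+\|y_{\varepsilon,\beta}-y^*\|_{W^{1,4}}\le C\varepsilon^{1/3}.$$

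*Proof.* Apply Lemma 4.1 along a minimizing sequence for $\mathcal D(\varepsilon,\beta)$. For small $\varepsilon$ and $\beta$ this produces feasible pairs with $\tilde z\in\mathcal T_r$ and
$$\mathcal J(\tilde z,\tilde v)\le J(z^*)+C(\tau+\beta\|v\|^2).$$
The localized feasible set is thus nonempty. It is weakly sequentially closed, and $\mathcal J$ is coercive in $v$, so a minimizer exists. With $\gamma=\beta/\varepsilon^2$, inequality (4.1) gives
$$J_\gamma(z_{\varepsilon,\beta})\le\mathcal J(z_{\varepsilon,\beta},v_{\varepsilon,\beta})\le J(z^*)+C\mathcal D(\varepsilon,\beta).$$
Lemma 3.5 now yields the convergence and (4.2). Local optimality follows once $\|z_{\varepsilon,\beta}-z^*\|_Z<r$. Finally, $u^*\in T(\mathbf L^\infty(\Omega))$ implies $\mathcal D(\varepsilon,\beta)\le C(\varepsilon+\beta)$, which gives the last estimate. $\square$

**Remark 4.1.** Under the hypotheses of (ii) and $u^*\in T(\mathbf L^\infty(\Omega))$, the rule $\beta=\sigma_0\varepsilon^{1+\sigma_1}$ of [5] gives a control error of order $\varepsilon^{(1-\sigma_1)/4}$. Theorem 5.1 shows that this order can be attained. The rule $\beta=\varepsilon^{2/3}$, which lies outside the range allowed in [5], therefore has a strictly better worst-case order.

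## 5. SHARPNESS OF THE ESTIMATES

Numerical evidence that isolated active points are the worst case for the Moreau-Yosida method is reported in [14]. The following example has one active point and an asymmetric bound. The asymmetry displaces the centre of mass of the penalty force, and this produces a control error of order $\gamma^{-1/4}$.

**Theorem 5.1.** *Let $\Omega$, $\Gamma_1$, $\nu$ and $\alpha$ be as in Section 2. There are data satisfying Assumption 2.2, and a local solution $z^*$ satisfying Assumption 2.1, quadratic growth and $\nu>\mathcal M(y^*)$, for which the following holds when $r$ is small.*

(i) *For some $c>0$ and all large $\gamma$, the minimizers of Theorem 3.2 satisfy*
$$\|u_\gamma-u^*\|_{\mathcal U}\ge c\gamma^{-1/4},\qquad J(z^*)-J_\gamma(z_\gamma)\ge c\gamma^{-1/2},\qquad\|w(y_\gamma)\|\ge c\gamma^{-3/4}.$$
*The exponent $2/3$ in (3.14) cannot be increased.*

(ii) *There is an operator $T$ as in Section 4 such that, for small $\beta$ and $\varepsilon^2/\beta$, the minimizers of Theorem 4.1 satisfy*
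$$c(\varepsilon^2/\beta)^{1/4}\le\|Tv_{\varepsilon,\beta}-u^*\|_{\mathcal U}\le C(\varepsilon^2/\beta)^{1/4}.$$

*Proof.* Step 1: The data. Assume $0\in\Omega$, and let $B\subset\Omega$ be a closed disc centred at $0$. Choose a smooth radial function $\phi$, supported in the interior of $B$, with $\int\phi=1$ and $\int|x|^2\phi=0$. The mean of a biharmonic function $H$ over the circle $|x|=t$ is $H(0)+\frac{t^2}4\Delta H(0)$. Hence $(\phi,H)=H(0)$ for such $H$. Put
$$\psi(x)=|x|^2+(x_1)_+^2,$$
$$f=0,\quad g=0,\quad a=(-1,-1),\quad b=(\psi,1),\quad y_d=(m\phi,0),\quad z^*=0,$$
where $m>0$ will be small. Assumption 2.2 holds, and $\mathcal M(y^*)=0$.

For $k\in\mathcal U$, let $Sk$ be the Stokes velocity with boundary value $k$ and zero force. Its components are biharmonic. By the implicit function theorem, $\mathcal T$ is, near $0$, the graph of a smooth function of $u$, and
$$\tag{5.1}\|z\|_Z\le C\|u\|_{\mathcal U},\qquad\|y-Su\|_{W^{1,4}}\le C\|u\|_{\mathcal U}^2.$$
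It follows that $|(\phi,y_1)-y_1(0)|\le C\|u\|_{\mathcal U}^2$. We fix $m$ so small that, for $z\in\mathcal T$ near $0$,
$$\tag{5.2}\frac\alpha4\|u\|_{\mathcal U}^2\le J(z)-J(0)+m\,y_1(0)\le C\|u\|_{\mathcal U}^2.$$
Admissible states have $y_1(0)\le0$, so quadratic growth holds.

Step 2: The map $k\mapsto\big((Sk)_1(0),\partial_1(Sk)_1(0)\big)$ from $\mathcal U$ to $\mathbb R^2$ is onto. Indeed, suppose that $(c_0,c_1)$ annihilates its range. The functional $\zeta\mapsto(c_0\phi-c_1\partial_1\phi,\varphi_1)$ then vanishes on $\ker E'(0)$. By Lemma 2.2(ii), it has the form $\langle\Lambda,E'(0)\zeta\rangle$. By Lemma 2.2(i), $\Lambda$ vanishes outside $B$. Now test with $\pi=0$ and smooth compactly supported fields that equal $(1,0)$ and $(x_1,-x_2)$, respectively, near $B$. This gives $c_0=c_1=0$.

Let $T$ be the restriction to $\Omega\setminus B$, followed by a Hilbert space isomorphism of $\mathbf L^2(\Omega\setminus B)$ onto $\mathcal U$. By density, there are bounded fields $v^0,v^1$ vanishing on $B$ such that the functions $H_j=(STv^j)_1$ satisfy
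$$H_0(0)=1,\qquad H_1(0)=0,\qquad\partial_1H_1(0)=1.$$
A small negative multiple of $STv^0$ lies strictly between $a$ and $b$ on $\overline\Omega$. This verifies Assumption 2.1.

Step 3: A lower bound for $J_\gamma$. Put $h=\gamma^{-1/4}$. Choose $\kappa>0$ such that $\Theta=(\kappa-\psi)_+$ satisfies $\int_{\mathbb R^2}\Theta=m$, and define
$$V_*=-m\kappa+\frac12\int\Theta^2=-\int\Theta\psi-\frac12\int\Theta^2<0.$$
Let $z\in\mathcal T_r$. By (2.3) and (5.1), $|\nabla y|\le C\|u\|_{\mathcal U}$ near $0$. We use (5.2), the substitution $x=h\xi$, and the inequality $\frac12t_+^2\ge\Theta t-\frac12\Theta^2$. For small $h$ this gives
$$\tag{5.3}\begin{aligned}h^{-2}(J_\gamma(z)-J(0))&\ge-mh^{-2}y_1(0)+\int\Theta(\xi)\big(h^{-2}y_1(h\xi)-\psi(\xi)\big)\,d\xi-\frac12\int\Theta^2\\&\ge V_*-Ch^{-1}\|u\|_{\mathcal U}.\end{aligned}$$

Step 4: A better competitor. Fix $t>0$. By (5.1) and the intermediate value theorem, there is $\lambda_h=O(h^2)$ such that the triple $z^h\in\mathcal T_r$ with control $T(thv^1+\lambda_hv^0)$ has $y_1^h(0)=\kappa h^2$. Moreover, $y_1^h-thH_1=O(h^2)$ in $C^{0,1/2}(\overline\Omega)$. Hence
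$$h^{-2}y_1^h(h\xi)\to\kappa+t\nabla H_1(0)\cdot\xi$$
locally uniformly in $\xi$. Since $y_1^h(x)\le C(h|x|+h^2)$ and $\|y^h\|_{L^\infty}=O(h)$, the violation $w(y^h)$ is supported in a disc of radius $O(h)$ about $0$. By (5.2),
$$\limsup_{h\to0}h^{-2}(J_\gamma(z^h)-J(0))\le V(t):=-m\kappa+Ct^2+\frac12\int\big(\kappa+t\nabla H_1(0)\cdot\xi-\psi(\xi)\big)_+^2\,d\xi,$$
where the constant in $V$ does not depend on $t$.

We have $V(0)=V_*$. The function $\Theta$ is even in $\xi_2$, and $\psi(\xi_1,\xi_2)>\psi(-\xi_1,\xi_2)$ for $\xi_1>0$. Thus
$$V'(0)=\int\xi_1\Theta(\xi)\,d\xi<0.$$
For a fixed small $t>0$, there is consequently $c_2>0$ such that
$$\tag{5.4}J_\gamma(z^h)\le J(0)+(V_*-c_2)h^2\qquad\text{for small }h.$$

Step 5: Conclusion. Since $J_\gamma(z_\gamma)\le J_\gamma(z^h)$, estimates (5.3) and (5.4) give
$$\|u_\gamma\|_{\mathcal U}\ge ch,\qquad J(0)-J_\gamma(z_\gamma)\ge ch^2.$$
In particular $J(0)-J(z_\gamma)\ge ch^2$, so (3.14) implies $\|w(y_\gamma)\|\ge ch^3$. Theorem 3.2 gives $\|w(y_\gamma)\|\le Ch^3$. Hence (3.14) fails along $z_\gamma$ for every exponent larger than $2/3$. This proves (i).

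For (ii), let $\gamma=\beta/\varepsilon^2$. The upper bound follows from (4.2), because $u^*=0$ gives $\mathcal D=0$. For the lower bound put
$$v^h=thv^1+\lambda_hv^0-\varepsilon^{-1}w(y^h).$$
For small $h$, the last term is supported in $B$ and is annihilated by $T$. On $B$ we have $\varepsilon v^h+y^h=y^h-w(y^h)\in[a,b]$. Outside $B$ we have $\varepsilon v^h+y^h=O(h)$, while $a$ and $b$ stay away from zero. So $(z^h,v^h)$ is feasible, and (4.1) gives
$$J_\gamma(z_{\varepsilon,\beta})\le\mathcal J(z^h,v^h)\le J_\gamma(z^h)+C\beta h^2.$$
For small $\beta$, estimates (5.3) and (5.4) yield $\|Tv_{\varepsilon,\beta}\|_{\mathcal U}\ge ch$. $\square$

**Remark 5.1.** The bound $\psi$ is $C^{1,1}$ but not $C^2$, so the example leaves open whether smoother data allow a faster rate for the control. We also do not claim that the term $\mathcal D$ in (4.2) is sharp, or that $\beta=\varepsilon^{2/3}$ is the best parameter rule.
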